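\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,setspace,natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sel}{\mathcal{C}}
\newcommand{\bL}{\overline{L}}
\newcommand{\Price}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\sgn}{sgn}

\title{The Price of Conditioning under\\ Partially Identified Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
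\onehalfspacing

\begin{abstract}
This paper measures what a robust Bayesian with partially identified ambiguity gives up by conditioning on the data. The price of conditioning is the largest excess ex ante risk of conditional Gamma-minimax over all problems with finitely many actions and measurable losses in $[0,1]$. For atomless reduced-form priors, we give an exact formula for the price that extends Le Cam's randomization criterion. Our main result evaluates the price, up to universal constants, for every partially identified prior set in asymptotically normal models whose $d$-dimensional reduced form has a prior density. If the conditional decision maker has $B$ times as many observations as her ex ante counterpart, the large-sample price is of order $\Lambda_{\min(d,B)}/\sqrt B$, where $\Lambda_k$ is a Gaussian width of the prior set. With equal samples, it vanishes only if the prior set is a singleton. We also give an ex ante case for conditioning. If the stopping rule is unknown and the decision problem has a sharp minimum, conditional Gamma-minimax has the smallest excess risk, up to a logarithmic factor, among procedures that ignore the order of the observations.
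\end{abstract}

\newpage

\section{Introduction}

Many policy decisions turn on a parameter that the data can only bound. A common response is to place one prior on the reduced-form parameter and a set of priors on each identified set \citep{GK}. The decision maker (DM) can then proceed in two ways. Under ex ante $\Gamma$-minimax, she commits to the rule with the smallest worst-case Bayes risk. Under conditional $\Gamma$-minimax, she waits for the data, updates every prior, and takes the action with the smallest worst-case posterior loss. The second approach is easier to compute and needs no commitment.

\citet{Lim} asks when it is justified. Taking the ex ante criterion as the benchmark and assuming a common prior predictive, he shows that conditioning preserves the DM's prior set exactly when that set exhibits \emph{partially identified ambiguity}. This class contains the full ambiguity, KL-neighborhood and $\epsilon$-contamination specifications used in practice. The result does not say how well the conditional rule performs within the class, or whether its shortfall disappears in large samples. This paper answers these questions. We define the \emph{price of conditioning} as the largest amount by which the ex ante risk of the conditional rule exceeds the ex ante optimum, over all problems with finitely many actions and measurable losses in $[0,1]$. We allow the two rules to use different data, so that the price can be expressed in observations.

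We first obtain an exact formula when the reduced-form prior is atomless (Theorem~\ref{thm:exact}). The price measures how well the DM can use her data to simulate a sample that passes for an independent one, when Nature sees her data before choosing the structural parameter. With a single prior, the formula is Le Cam's randomization criterion. The shortfall is not an artifact of worst-case evaluation: there are problems in which every prior in the set ranks the conditional rule below one fixed alternative, by nearly half the price.

Our main result evaluates the price in asymptotically normal models whose $d$-dimensional reduced form has a prior density (Theorem~\ref{thm:main}). Give the ex ante DM $m$ observations and the conditional DM $Bm$ observations. For every partially identified prior set and every integer $B\geq1$, all limit points of the price as $m\to\infty$ lie between
\[
\frac1{31}\,\frac{\Lambda_{\min(d,B)}}{\sqrt B}
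\qquad\text{and}\qquad
\sqrt{\frac\pi2}\;\frac{\Lambda_{\min(d,B)}}{\sqrt B}.
\]
Here $\Lambda_k$ is the largest Gaussian width of the set of prior means of a parameter with values in the unit ball of $\R^k$. With equal samples, the price is of the order of the total variation diameter of the prior set, however large the sample. The theorem also separates specifications that Lim's condition treats alike. Holding the price below a small $\eta$ requires multiplying the sample size by a factor of order $d/\eta^2$ under full ambiguity over intervals. For KL-neighborhoods of radius $\lambda$ around an atomless benchmark, the factor is of order $\min(d,\lambda)/\eta^2$.

The ex ante rule earns its advantage by using the sampling plan. Our last theorem considers a DM who does not know the stopping rule (Theorem~\ref{thm:stopping}). Suppose the worst-case loss has a sharp minimum at each reduced-form parameter, as in treatment choice with bounds that are not too lopsided. Then conditional $\Gamma$-minimax minimizes worst-case excess risk, up to a logarithmic factor, among all procedures that ignore the order of the observations. The constant depends only on the number of actions and the sharpness. This optimality holds under the DM's own priors and likelihood, and the stopping rule has no access to the parameter.

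\subsection{Related Literature}

The closest paper is \citet{Lim}, from which we take partially identified ambiguity and the ex ante representation of the conditional criterion. His extension of Blackwell's theorem compares two experiments under the conditional criterion, whereas we compare the conditional use of one experiment with the ex ante use of another. \citet{LimPark} axiomatize a wider class of dynamically consistent criteria, and \citet{CMS} develop asymptotic optimality theory for conditional rules. \citet{AMQST} solve both criteria for Gaussian treatment choice with a two-point reduced-form prior, and relate their disagreement to the timing of Nature's move. That conditioning can harm a maxmin DM is known from examples \citep[e.g.,][]{Seidenfeld,GH}.

Theorem~\ref{thm:exact} belongs to the comparison of experiments \citep{Blackwell,LeCam64}. \citet{GPR} give a garbling formula for the largest difference in value between two countable information structures across zero-sum games. Their opponent has an unrestricted action set, which corresponds to full ambiguity over large identified sets. We hold an arbitrary prior set fixed, and handle this with the purification theorem of \citet{DWW}. The upper bounds in Theorem~\ref{thm:main} use standard tools, namely symmetrization \citep{LT} and the Gaussian inequality of Maurey and Pisier \citep{Pisier}. The matching lower bound for every prior set is the main technical step.

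Theorem~\ref{thm:stopping} relates to the stopping rule principle \citep{BW}. \citet{KG} study minimax estimation risk when the stopping time is adversarial. Our argument instead bounds from below the \emph{bias} that a stopping rule can induce.

Section~\ref{sec:example} gives an example and Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} states the three theorems, Section~\ref{sec:discussion} applies them, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendix.

\section{Motivating Example}\label{sec:example}

A DM chooses the probability $a$ of assigning a treatment. She has observational data on a binary treatment and a binary outcome, and assumes nothing about selection. Let $Y_i=1$ if individual $i$'s outcome equals her treatment status and $Y_i=0$ otherwise, and let $\phi=\Pr(Y_i=1)$. The identified set for the average treatment effect is $[\phi-1,\phi]$, so the worst-case regret of $a$ is
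\[
\bL(a,\phi)=\max\{\phi(1-a),\,(1-\phi)a\}.
\]
It is uniquely minimized at $a=\phi$. Suppose the DM observes $Y_1,\dots,Y_n$, has a uniform prior for $\phi$ on $[\frac14,\frac34]$, and faces full ambiguity over each identified set.

The ex ante criterion evaluates a rule $\delta$ by the prior mean of $\bL(\E_\phi[\delta],\phi)$. Only the bias of $\delta$ matters. The sample mean therefore does as well as knowing $\phi$, an observation that goes back to \citet{Manski}. So does the rule $\delta=Y_1$.

The conditional rule minimizes the posterior mean of $\bL(a,\phi)$, so it takes values in $[\frac14,\frac34]$. Its mean $\E_\phi[\delta]$ is then a polynomial of degree at most $n$ that is positive at $\phi=0$, and it equals $\phi$ at no more than $n$ points. For every $n$, the conditional rule thus has strictly higher worst-case regret than a rule that uses one observation, at all but finitely many $\phi$.

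The prior set here is partially identified, yet conditioning is costly. It treats the sampling noise in $\delta$ as something Nature can exploit, although Nature never sees it. On the other hand, the sample mean is unbiased only because $n$ is fixed. If a study stops early when its results look favorable, some of that noise becomes bias. We now quantify both effects.

\section{Model}\label{sec:model}

\subsection{Preliminaries}

All spaces are standard Borel and all maps are measurable. We write $\Delta(\cdot)$ for the set of probability measures, $\|\nu-\nu'\|=\sup_E|\nu(E)-\nu'(E)|$ for total variation distance, $|\cdot|$ for the Euclidean norm, and $x\wedge y=\min(x,y)$. A map $\varphi:\Theta\to\Phi$ sends the structural parameter $\theta$ to the reduced-form parameter $\phi=\varphi(\theta)$. The identified set at $\phi$ is $\varphi^{-1}(\phi)$.

\begin{definition}[Partially Identified Ambiguity]
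Let $\rho\in\Delta(\Phi)$, and for each $\phi$ let $\Pi_\phi$ be a convex set of distributions on $\varphi^{-1}(\phi)$. Let $\Sel$ be the set of kernels $\pi$ with $\pi(\cdot\mid\phi)\in\Pi_\phi$ for $\rho$-almost every $\phi$, and assume it is non-empty. The corresponding partially identified prior set is
\[
\Pi_0=\Big\{\int_\Phi\pi(\cdot\mid\phi)\,\rho(d\phi):\pi\in\Sel\Big\}.
\]
\end{definition}

We fix such a set throughout and denote its support function by $h(f)=\sup_{\pi\in\Pi_0}\E_\pi[f(\theta)]$.

An \emph{experiment} is a kernel $\ell:\Phi\to\Delta(Y)$ with a jointly measurable density with respect to a $\sigma$-finite measure. We also write $Y$ for the data, $\mu$ for its prior predictive distribution, and $\rho_y\ll\rho$ for the posterior of $\phi$. The operator $\E_\phi$ integrates over the data given $\phi$, and $\E$ also integrates over $\phi\sim\rho$. The experiment $\ell^{\otimes n}$ consists of $n$ independent draws. Given a second experiment $\ell':\Phi\to\Delta(Z)$, a \emph{garbling} is a kernel $q:Y\to\Delta(Z)$, and the prior-weighted deficiency is
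\[
\dfc(\ell,\ell')=\inf_q\int_\Phi\big\|(\ell q)(\cdot\mid\phi)-\ell'(\cdot\mid\phi)\big\|\,\rho(d\phi).
\]

\subsection{Robust Bayesian Criteria}

A \emph{problem} is a finite action set $\A$ and a loss $L:\Theta\times\A\to[0,1]$, extended linearly to $\sigma\in\Delta(\A)$. A \emph{rule} is a map $\delta:Y\to\Delta(\A)$, with frequentist risk $R(\theta,\delta)=\E_\phi[L(\theta,\delta(Y))]$. Following Proposition~1 of \citet{Lim}, define two sets of joint distributions of $(\theta,Y)$:
\begin{align*}
\Gamma(\ell)&=\Big\{\int_\Phi\pi(d\theta\mid\phi)\,\ell(dy\mid\phi)\,\rho(d\phi):\pi\in\Sel\Big\},\\
\Gamma^*(\ell)&=\Big\{\int_\Phi\pi_y(d\theta\mid\phi)\,\ell(dy\mid\phi)\,\rho(d\phi):\pi_y\in\Sel\text{ for every }y\Big\},
\end{align*}
where $\pi_y(\cdot\mid\phi)$ is jointly measurable in $(\phi,y)$. Let $\bL(\sigma,\phi)$ be the worst-case expected loss of $\sigma$ over $\Pi_\phi$. Lemma~\ref{lem:support} constructs a measurable version of $\bL$ and shows that
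\begin{align}
r(\delta)&:=\sup_{\gamma\in\Gamma(\ell)}\E_\gamma[L(\theta,\delta(Y))]=\E\big[\bL(\E_\phi[\delta],\phi)\big],\label{eq:r}\\
r^*(\delta)&:=\sup_{\gamma^*\in\Gamma^*(\ell)}\E_{\gamma^*}[L(\theta,\delta(Y))]=\E\big[\bL(\delta(Y),\phi)\big].\label{eq:rstar}
\end{align}
The function $\bL(\cdot,\phi)$ is convex and $1$-Lipschitz in total variation. In particular, $r\leq r^*$.

The ex ante $\Gamma$-minimax value is $v(\ell)=\inf_\delta r(\delta)$. A \emph{conditional rule} is one that minimizes the worst-case posterior loss $\int\bL(\sigma,\phi)\,\rho_y(d\phi)$ over $\sigma\in\Delta(\A)$ at $\mu$-almost every $y$. Such rules exist by the measurable maximum theorem, and they attain $v^*(\ell)=\min_\delta r^*(\delta)$.

\begin{definition}[Price of Conditioning]
The price of conditioning on $\ell$, relative to the ex ante use of $\ell'$, is
\[
\Price(\ell,\ell')=\sup_{(\A,L)}\Big\{\inf_{\delta\text{ conditional for }\ell}r(\delta)-v(\ell')\Big\}.
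\]
\end{definition}

The conditional rule is judged by $r$, which uses only the DM's own priors and likelihood. Ties are broken in its favor.

\section{Theoretical Results}\label{sec:results}

\subsection{A Randomization Criterion}

In a given problem, $v^*(\ell)$ may overstate the ex ante risk of the conditional rule. In the worst case it does not.

\begin{lemma}\label{lem:safe}
$\Price(\ell,\ell')=\sup_{(\A,L)}\{v^*(\ell)-v(\ell')\}$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:safe}.\end{proof}

For a garbling $q$ and $\gamma^*\in\Gamma^*(\ell)$, let $\gamma^*q$ be the distribution of $(\theta,Z)$ when $(\theta,Y)\sim\gamma^*$ and $Z\sim q(\cdot\mid Y)$. Define
\[
D(q)=\sup_{f:\Theta\times Z\to[0,1]}\Big\{\sup_{\gamma^*\in\Gamma^*(\ell)}\E_{\gamma^*q}[f]-\sup_{\gamma\in\Gamma(\ell')}\E_\gamma[f]\Big\}.
\]
Each $f$ is a test of the hypothesis that $\theta$ was drawn from a prior in $\Pi_0$ and $Z$ is a fresh sample from $\ell'$. Under the alternative, $Z$ was simulated from data that Nature saw before choosing $\theta$. So $D(q)$ is the largest excess of power over size. When $\Gamma(\ell')$ is weakly compact, the minimax theorem gives $D(q)=\sup_{\gamma^*}\inf_\gamma\|\gamma^*q-\gamma\|$.

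\begin{theorem}\label{thm:exact}
If $\rho$ is atomless, then for all experiments $\ell$ and $\ell'$,
\[
\Price(\ell,\ell')=\inf_qD(q).
\]
Moreover, for every $\eta>0$ there are a problem and a rule $\delta'$ for $\ell'$ such that every conditional rule $\delta$ for $\ell$ satisfies
\[
\E_\pi\big[R(\theta,\delta)-R(\theta,\delta')\big]\geq\tfrac12\Price(\ell,\ell')-\eta\qquad\text{for all }\pi\in\Pi_0.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:exact}.\end{proof}

When $\Pi_0$ is a singleton, the formula reduces to $\Price=\dfc$. In general, it says that one garbling can serve for all losses. We use this below to choose the test after the garbling.

\subsection{Main Characterization}

The price depends on the prior set through the following measure of its size.

\begin{definition}[Gaussian Width]
With $\xi\sim N(0,I_k)$, the $k$-dimensional width of $\Pi_0$ is
\[
\Lambda_k=\sup_{g:\Theta\to\R^k,\ |g|\leq1}\E\Big[\sup_{\pi\in\Pi_0}\ip{\xi}{\E_\pi[g(\theta)]}\Big].
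\]
\end{definition}

A DM with $B$ independent samples can apply an ex ante rule to each and average the resulting mixed actions. This gives a bound that holds in every model.

\begin{proposition}\label{prop:average}
For every experiment $\ell$ and integer $B\geq1$, $\ \Price(\ell^{\otimes B},\ell)\leq\sqrt{\pi/2}\,\Lambda_B/\sqrt B$.
\end{proposition}
\begin{proof}See Appendix~\ref{pf:average}.\end{proof}

\begin{definition}[Regularity]
A sequence of experiments $(\ell_n)$ is regular of dimension $d$ if $\Phi\subseteq\R^d$, the prior $\rho$ has a Lebesgue density, and there are positive definite matrices $\Sigma(\phi)$ such that the deficiencies between $\ell_n$ and $N(\phi,\Sigma(\phi)/n)$ tend to zero in both directions.
\end{definition}

For Gaussian samples with known covariance, both deficiencies are zero. For smooth parametric models, the condition is the usual Gaussian approximation, with $\Sigma$ the inverse Fisher information \citep{LeCam86}.

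\begin{theorem}\label{thm:main}
Suppose $(\ell_n)$ is regular of dimension $d$. For every partially identified prior set with reduced-form prior $\rho$ and every integer $B\geq1$,
\[
\frac1{31}\,\frac{\Lambda_{d\wedge B}}{\sqrt B}
\;\leq\;\liminf_{m\to\infty}\Price(\ell_{Bm},\ell_m)
\;\leq\;\limsup_{m\to\infty}\Price(\ell_{Bm},\ell_m)
\;\leq\;\sqrt{\frac\pi2}\;\frac{\Lambda_{d\wedge B}}{\sqrt B}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:main}.\end{proof}

The lower bound confronts any garbling with two tests. The first checks that the simulated sample has the right distribution given $\phi$. Passing it essentially forces the DM to add Gaussian noise to her estimate of $\phi$, so the simulated sample inherits her estimation error. Nature then chooses a conditional prior that tilts $g(\theta)$ toward this error, and the second test detects the correlation. The width measures how far Nature can tilt.

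The case $B=1$ compares the two criteria on the same data. Let $\operatorname{diam}\Pi_0$ be the total variation diameter of the prior set. Since $\Lambda_1=\sqrt{2/\pi}\,\operatorname{diam}\Pi_0$,
\[
\tfrac1{39}\operatorname{diam}\Pi_0\leq\liminf_{m}\Price(\ell_m,\ell_m)\leq\limsup_m\Price(\ell_m,\ell_m)\leq\operatorname{diam}\Pi_0.
\]
In regular models, conditioning is therefore asymptotically free, uniformly over losses, only for a Bayesian.

\begin{remark}[Scope]
Like a deficiency, the price is a worst case over losses. The losses that approach it can change with the sample size and can have many actions. They also need not be continuous, whereas \citet{Lim} assumes continuity. The upper bounds apply to each fixed problem, but the lower bounds need not.
\end{remark}

\subsection{Unknown Stopping Rules}

We now fix a problem. Observations $Y_1,Y_2,\dots$ are independent draws from $\ell(\cdot\mid\phi)$. The DM knows that a study collects at least $n$ of them, but not how it decides to stop. Let $\mathcal T_n$ be the set of bounded stopping times $\tau\geq n$. These may use the observations and an independent randomization, but not the parameter.

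A \emph{procedure} is a sequence $\delta=(\delta_t)$ of rules $\delta_t:Y^t\to\Delta(\A)$, each invariant to permutations of the observations. This covers every method that uses the data only through the likelihood function and sample size. Conditional rules can be chosen to be invariant, in which case we call $\delta$ a conditional procedure. Let $v_\infty=\E[\min_\sigma\bL(\sigma,\phi)]$ be the value when $\phi$ is known, and define the excess risks
\[
e_n(\delta)=\sup_{\tau\in\mathcal T_n}r(\delta_\tau)-v_\infty,
\qquad
c_n=v^*(\ell^{\otimes n})-v_\infty .
\]

\begin{definition}[Sharpness]
A problem is $\kappa$-sharp, for $\kappa\in(0,1]$, if there are maps $\sigma^*:\Phi\to\Delta(\A)$ and $w:\Phi\to[0,1]$ such that, for $\rho$-almost every $\phi$ and all $\sigma$,
\[
\kappa\,w(\phi)\,\|\sigma-\sigma^*(\phi)\|\leq\bL(\sigma,\phi)-\bL(\sigma^*(\phi),\phi)\leq w(\phi)\,\|\sigma-\sigma^*(\phi)\|.
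\]
\end{definition}

Consider binary treatment choice with regret loss and full ambiguity over an interval $[l(\phi),u(\phi)]\subseteq[-1,1]$ of treatment effects. Taking $w=\max(|l|,|u|)$ shows that the problem is $\kappa$-sharp if $\kappa\leq u/|l|\leq1/\kappa$ whenever $l<0<u$. The example of Section~\ref{sec:example} is $\frac13$-sharp.

\begin{theorem}\label{thm:stopping}
Fix any experiment, any problem with $K$ actions, and any $n\geq1$.
\begin{enumerate}
\item Every conditional procedure satisfies $e_n(\delta)\leq c_n$.
\item If the problem is $\kappa$-sharp and $c_n>0$, then every procedure satisfies
\[
e_n(\delta)\geq\frac{\kappa\,c_n}{6K\log(2K/c_n)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:stopping}.\end{proof}

The set $\Gamma^*$ lets Nature choose $\theta$ after seeing the data, which the DM's model rules out. Theorem~\ref{thm:stopping} shows that in sharp problems an ordinary stopping rule does nearly the same damage. In Section~\ref{sec:example}, $c_n$ is comparable to the Bayes absolute error in estimating $\phi$, which is of order $n^{-1/2}$. The best excess risk is zero at every fixed sample size, but it is at least of order $n^{-1/2}/\log n$ when the stopping rule is unknown. We do not claim that the logarithm is necessary.

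\section{Discussion}\label{sec:discussion}

\subsection{Implications for Robust Bayesian Analysis}

We compute the width for full ambiguity \citep{GK}, $\epsilon$-contamination \citep{GKV} and conditional KL-neighborhoods \citep{GKU}. Take $\Theta=\Phi\times S$, so that each identified set is a copy of $S$. Non-degenerate intervals correspond to $S=[0,1]$.

\begin{proposition}\label{prop:width}
Let $\Theta=\Phi\times S$, where $S$ has $J\in\{2,3,\dots,\infty\}$ points.
\begin{enumerate}
\item Under full ambiguity, $\sqrt{2/\pi}\,\sqrt{k\wedge\lfloor\log_2J\rfloor}\leq\Lambda_k\leq\sqrt{k\wedge2\log J}$.
\item Replacing $\Pi_0$ by $(1-\epsilon)\{\bar\pi\}+\epsilon\Pi_0$, where $\bar\pi\in\Pi_0$, multiplies $\Lambda_k$ by $\epsilon$.
\item If $\Pi_\phi=\{\nu:D_{KL}(\nu\,\|\,\bar\pi(\cdot\mid\phi))\leq\lambda\}$ and each $\bar\pi(\cdot\mid\phi)$ is atomless, then $\sqrt{2/\pi}\,\sqrt{k\wedge\lambda}\leq\Lambda_k\leq\sqrt{k\wedge2\lambda}$.
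\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{pf:width}.\end{proof}

In regular models, Theorem~\ref{thm:main} then gives the following orders, up to universal constants.

\begin{center}
\begin{tabular}{lcc}
\toprule
Prior set & Large-sample price & $B$ needed for a small price $\eta$\\
\midrule
Full ambiguity, intervals & $1\wedge\sqrt{d/B}$ & $d/\eta^2$\\
Full ambiguity, $J$ points & $1\wedge\sqrt{(d\wedge\log J)/B}$ & $(d\wedge\log J)/\eta^2$\\
$\epsilon$-contamination, intervals & $\epsilon\,(1\wedge\sqrt{d/B})$ & $d\epsilon^2/\eta^2$\\
KL-neighborhood & $1\wedge\sqrt{(d\wedge\lambda)/B}$ & $(d\wedge\lambda)/\eta^2$\\
\bottomrule
\end{tabular}
\end{center}

Under contamination, the price stays of order $\epsilon$ until the sample has been multiplied by the dimension of the reduced form. Under a KL-neighborhood, Proposition~\ref{prop:average} bounds it by $\sqrt{\pi\lambda/B}$ in every model, including nonparametric ones. This is a reason to prefer KL-neighborhoods when the reduced form is large and the DM intends to condition.

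\subsection{Admissibility}

Under full ambiguity over infinite identified sets, the price has a simple description in every model. Let
\[
T(\ell,\ell')=\inf_q\E\big\|q(\cdot\mid Y)-\ell'(\cdot\mid\phi)\big\|
\]
be the Bayes risk of estimating the whole sampling distribution $\ell'(\cdot\mid\phi)$ from the data of $\ell$.

\begin{proposition}\label{prop:full}
Let $\Theta=\Phi\times S$ with $S$ infinite, and assume full ambiguity. Then
\[
\tfrac12T(\ell,\ell')\leq\Price(\ell,\ell')\leq T(\ell,\ell').
\]
If $\ell$ has strictly positive densities and $\ell(\cdot\mid\phi)$ is not $\rho$-almost surely constant, there is a problem in which every conditional rule for $\ell$ is inadmissible: another rule for $\ell$ has weakly lower frequentist risk at every $\theta$, and strictly lower risk at some.
\end{proposition}
\begin{proof}See Appendix~\ref{pf:full}.\end{proof}

To match in all problems what an ex ante DM achieves with one draw from a distribution, such a DM must therefore have enough data to learn that distribution.

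\section{Conclusion}\label{sec:conclusion}

Partially identified ambiguity ensures that conditioning preserves the DM's prior set, but conditioning can still raise her risk. In regular models, the worst-case increase is determined, up to universal constants, by the width of the prior set, the dimension of the reduced form and the ratio of sample sizes. In sharp problems with an unknown stopping rule, no order-invariant procedure improves on the conditional excess risk by more than a logarithmic factor. The case for conditioning is thus strongest when the prior set has small width, or when the DM cannot verify the sampling plan.

\appendix
\numberwithin{lemma}{section}

\section{Auxiliary Lemmas}

The function $h$ is a supremum of linear functionals. It is therefore subadditive and positively homogeneous, and it satisfies Jensen's inequality. The first lemma ensures that the random values of $h$ used below are measurable.

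\begin{lemma}\label{lem:support}
For bounded $g:\Theta\to\R^k$, there are $\pi^1,\pi^2,\ldots\in\Sel$ such that
\[
H_g(x,\phi)=\sup_i\int\ip{x}{g(\theta)}\,\pi^i(d\theta\mid\phi),\qquad x\in\R^k,
\]
is the $\rho$-essential supremum of the same integral over $\Sel$. For bounded maps $x(\phi)$ and $x(\phi,y)$,
\[
h\big(\ip{x\circ\varphi}{g}\big)=\E[H_g(x(\phi),\phi)],\qquad
\sup_{\gamma^*\in\Gamma^*(\ell)}\E_{\gamma^*}\ip{x(\phi,Y)}{g(\theta)}=\E[H_g(x(\phi,Y),\phi)].
\]
\end{lemma}
\begin{proof}
For each rational $x$, the essential supremum is attained along a countable subfamily of $\Sel$. Let $(\pi^i)$ be the union of these subfamilies. By continuity in $x$, each $\pi\in\Sel$ satisfies $\int\ip xg\,d\pi(\cdot\mid\phi)\leq H_g(x,\phi)$ for all $x$, outside one $\rho$-null set. This gives ``$\leq$'' in the first identity. It also gives ``$\leq$'' in the second, after conditioning on $Y=y$ and using $\rho_y\ll\rho$. For ``$\geq$'', use at each $\phi$, or each $(\phi,y)$, the first $\pi^i$ that comes within $\eta$ of the supremum. This is allowed because $\Sel$ is closed under pasting along countable partitions of $\Phi$.
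\end{proof}

We define $\bL=H_g$ with $g=(L(\cdot,a))_{a\in\A}$, which is sublinear on $\R^\A$. The lemma gives \eqref{eq:r} and \eqref{eq:rstar}. Its proof with $\rho_y$ in place of $\rho$ gives the expression for the worst-case posterior loss.

\begin{lemma}\label{lem:garble}
\begin{enumerate}
\item In every problem, $v(\ell)\leq v(\ell')+\dfc(\ell,\ell')$ and $v^*(\ell)\leq v^*(\ell')+\dfc(\ell,\ell')$.
\item For every $\ell'$ and $\eta>0$, some finite-valued statistic of $\ell'$ induces an experiment $\ell''$ with $\dfc(\ell'',\ell')<\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given a rule $\delta'$ for $\ell'$ and a garbling $q$, let $\delta(y)=\int\delta'(z)\,q(dz\mid y)$. The bound for $v$ follows from \eqref{eq:r} and the Lipschitz property of $\bL$. The bound for $v^*$ follows from \eqref{eq:rstar} and $\bL(\delta(y),\phi)\leq\int\bL(\delta'(z),\phi)\,q(dz\mid y)$.

For the second part, let $\mu'$ be the prior predictive of $\ell'$ and $p'$ the density of $(Z,\phi)$ with respect to $\mu'\otimes\rho$. Take increasing finite partitions that generate the Borel sets of $Z$. Recording the cell and redrawing from $\mu'$ within it replaces $p'$ by its conditional expectation given the cell and $\phi$. This converges to $p'$ in $L^1(\mu'\otimes\rho)$ by martingale convergence.
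\end{proof}

The last lemma is the Maurey--Pisier inequality \citep{Pisier} in the form we need.

\begin{lemma}\label{lem:MP}
Let $\xi\sim N(0,I_k)$ and $F_\xi(\theta)=\ip{x(\xi,\varphi(\theta))}{g(\theta)}$. Suppose $g$ and $x(0,\cdot)$ are bounded, and $x$ has a bounded derivative in $\xi$ that is continuous in $\xi$. If $|\nabla_\xi F_\xi(\theta)|\leq M(\xi)$ for all $\theta$, then
\[
\E\big[h(F_\xi-\E F_\xi)\big]\leq\frac\pi2\,\E[M(\xi)]\,\Lambda_k,
\]
where the expectations are over $\xi$.
\end{lemma}
\begin{proof}
Let $\xi'$ be an independent copy of $\xi$, and put $\xi_t=\xi\sin t+\xi'\cos t$ and $\dot\xi_t=\xi\cos t-\xi'\sin t$. By Jensen's inequality and the fundamental theorem of calculus,
\[
\E[h(F_\xi-\E F_\xi)]\leq\E[h(F_\xi-F_{\xi'})]\leq\int_0^{\pi/2}\E\big[h(\ip{\dot\xi_t}{\nabla F_{\xi_t}})\big]\,dt.
\]
For each $t$, the vectors $\xi_t$ and $\dot\xi_t$ are independent standard normals. Conditioning on $\xi_t$ bounds the integrand by $\E[M(\xi_t)]\Lambda_k$.
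\end{proof}

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:safe}}\label{pf:safe}

Conditional rules satisfy $r\leq r^*=v^*(\ell)$, which gives ``$\leq$''.

For the converse, fix a problem, $\eta\in(0,\frac12)$, and a finite $\eta$-net $N$ of $\Delta(\A)$. Form a new problem in which each $a\in\A$ has loss $(1-2\eta)L(\theta,a)+2\eta$. For each $\sigma\in N$, add a \emph{safe} action with loss $(1-2\eta)\bL(\sigma,\varphi(\theta))$.

Suppose a mixed action puts weight $t$ on a mixture $\alpha\in\Delta(\A)$ and the rest on safe actions. Moving that weight to the safe action nearest to $\alpha$ lowers the worst-case loss by at least $t\eta$ at every $\phi$. Hence conditional rules almost surely use only safe actions, whose losses depend only on $\phi$. Such a rule has the same Bayes risk under every $\pi\in\Pi_0$. By convexity of $\bL$, this risk is at least $(1-2\eta)v^*(\ell)$, where $v^*$ refers to the original problem. The ex ante value of $\ell'$ in the new problem is at most $(1-2\eta)v(\ell')+2\eta$. Let $\eta\to0$. \hfill$\blacksquare$

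\subsection{Proof of Theorem~\ref{thm:exact}}\label{pf:exact}

\paragraph{Upper bound.} Fix a garbling $q$, a problem, and a rule $\delta'$ for $\ell'$. The test $f(\theta,z)=L(\theta,\delta'(z))$ shows that $\delta(y)=\int\delta'(z)\,q(dz\mid y)$ satisfies $r^*(\delta)\leq r(\delta')+D(q)$. By Lemma~\ref{lem:safe}, $\Price(\ell,\ell')\leq D(q)$.

\paragraph{Lower bound for finite $Z$.} Fix $c<\inf_qD(q)$ and take $\A=Z$. Tests are then losses and garblings are rules. By \eqref{eq:r} and \eqref{eq:rstar}, $D(q)=\sup_fG(f,q)$, where
\[
G(f,q)=\E\big[\overline f(q(\cdot\mid Y),\phi)\big]-\E\big[\overline f(\ell'(\cdot\mid\phi),\phi)\big].
\]
The garblings form a convex, weakly compact subset of $L^2(\mu;\R^Z)$. Each $G(f,\cdot)$ is convex and norm continuous, hence weakly lower semicontinuous. The open sets $\{q:G(f,q)>c\}$ therefore have a finite subcover, given by $f_1,\dots,f_I$. The convex set
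\[
\{x\in\R^I:\text{for some }q,\ x_i\geq G(f_i,q)\text{ for all }i\}
\]
is disjoint from $(-\infty,c]^I$. Separating the two gives a probability vector $(\lambda_i)$ with
\begin{equation}\label{eq:mix}
\sum_i\lambda_iG(f_i,q)\geq c\qquad\text{for all }q.
\end{equation}

We now replace this mixture of losses by a single loss. Let $p$ be the density of $(Y,\phi)$ with respect to $\mu\otimes\rho$. Choose a finite sum $\tilde p(y,\phi)=\sum_ja_j(y)b_j(\phi)$ of products of bounded functions within $\eta$ of $p$ in $L^1(\mu\otimes\rho)$, and a finite $\eta$-net $N$ of $\Delta(Z)$.

The theorem of \citet{DWW} states that, for atomless $\rho$ and finitely many integrable functions $\psi$, there is a partition $E_1,\dots,E_I$ of $\Phi$ with $\int_{E_i}\psi\,d\rho=\lambda_i\int\psi\,d\rho$ for all $i$ and $\psi$. Apply it to all the functions $\overline f_i(\sigma,\phi)b_j(\phi)$ with $\sigma\in N$, and to all the functions $\overline f_i(\ell'(\cdot\mid\phi),\phi)$. Set $L(\theta,z)=f_i(\theta,z)$ when $\varphi(\theta)\in E_i$. Then $\bL=\overline f_i$ almost everywhere on $E_i$.

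The function $J(\sigma,\phi)=\bL(\sigma,\phi)-\sum_i\lambda_i\overline f_i(\sigma,\phi)$ is bounded by $1$ in absolute value and is $2$-Lipschitz in $\sigma$. By construction,
\[
\E\big[J(\ell'(\cdot\mid\phi),\phi)\big]=0,\qquad
\int J(\sigma,\phi)\,\tilde p(y,\phi)\,\rho(d\phi)=0\quad\text{for all }\sigma\in N\text{ and }y.
\]
In $\E[J(q(\cdot\mid Y),\phi)]$, rounding $q(\cdot\mid y)$ to $N$ costs at most $2\eta$, and replacing $p$ by $\tilde p$ costs at most $\eta$. With \eqref{eq:mix}, this gives $G(L,q)\geq c-3\eta$ for all $q$.

The first term of $G(L,q)$ is $r^*(q)$. The second is the ex ante risk of the rule for $\ell'$ that reports its observation. Hence $v^*(\ell)-v(\ell')\geq c-3\eta$, and Lemma~\ref{lem:safe} gives $\Price(\ell,\ell')\geq\inf_qD(q)$.

\paragraph{General $Z$.} Take $\ell''$ from Lemma~\ref{lem:garble} and a garbling $K$ with $\E\|(\ell''K)(\cdot\mid\phi)-\ell'(\cdot\mid\phi)\|\leq\eta$. Let $D''$ be the criterion for the pair $(\ell,\ell'')$. Integrating a test against $K$ shows that $D(qK)\leq D''(q)+\eta$. Therefore
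\[
\inf D\leq\inf D''+\eta=\Price(\ell,\ell'')+\eta\leq\Price(\ell,\ell')+\eta,
\]
where the last step uses $v(\ell')\leq v(\ell'')$.

\paragraph{Agreement of all priors.} Write $\Price=\Price(\ell,\ell')$. Choose a problem and a rule $\delta'$ for $\ell'$ with $v^*(\ell)-r(\delta')\geq\Price-\eta$. Replace the loss by $\frac12\big(1+L(\theta,a)-R(\theta,\delta')\big)\in[0,1]$. Then $\delta'$ has risk $\frac12$ at every $\theta$. By subadditivity, the new worst-case loss is
\[
\tfrac12\big(1+\bL(\sigma-\E_\phi[\delta'],\phi)\big)\geq\tfrac12\big(1+\bL(\sigma,\phi)-\bL(\E_\phi[\delta'],\phi)\big),
\]
so the new value of $v^*(\ell)$ is at least $\frac12(1+\Price-\eta)$. Now add safe actions as in Appendix~\ref{pf:safe}. Under every $\pi\in\Pi_0$, the Bayes risk of every conditional rule exceeds that of $\delta'$ by at least $\frac12(1-2\eta)(\Price-\eta)-2\eta$. This tends to $\frac12\Price$ as $\eta\to0$. \hfill$\blacksquare$

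\subsection{Proof of Proposition~\ref{prop:average}}\label{pf:average}

Fix a problem and a rule $\delta$ for $\ell$, and let $\bar\delta=\frac1B\sum_i\delta(Y_i)$. Represent $Y_i=y(\phi,U_i)$ with independent uniform variables $U_i$ that are independent of $\phi$. The random functions
\[
f_i(\theta)=L\big(\theta,\delta(y(\varphi(\theta),U_i))\big)
\]
are independent and identically distributed, with mean $R(\cdot,\delta)$. By Lemma~\ref{lem:support}, $r^*(\bar\delta)=\E[h(\frac1B\sum_if_i)]$, while $r(\delta)=h(R(\cdot,\delta))$.

Let $(f_i')$ be independent copies and let $\xi\sim N(0,I_B)$ be independent of both. Then
\begin{align*}
r^*(\bar\delta)-r(\delta)
&\leq\E\Big[h\Big(\frac1B\sum_i(f_i-f_i')\Big)\Big]
=\E\Big[h\Big(\frac1B\sum_i\sgn(\xi_i)(f_i-f_i')\Big)\Big]\\
&\leq\sqrt{\frac\pi2}\;\E\Big[h\Big(\frac1B\sum_i\xi_i(f_i-f_i')\Big)\Big]
\leq\sqrt{\frac\pi2}\;\frac{\Lambda_B}{\sqrt B}.
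\end{align*}
The first step uses subadditivity and Jensen's inequality, and the second uses the symmetry of $f_i-f_i'$. The third is Jensen's inequality over the $|\xi_i|$, whose mean is $\sqrt{2/\pi}$. The last holds because $B^{-1/2}(f_i-f_i')_{i\leq B}$ takes values in the unit ball. Lemma~\ref{lem:safe} completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\paragraph{Step 1: Reduction to $\ell_n=N(\phi,I_d/n)$.} Fix $\eta>0$. Since $\rho$ has a density, there is a grid of cubes and a positive definite $\tilde\Sigma$, constant on each cube, with $\E\|N(0,\Sigma(\phi))-N(0,\tilde\Sigma(\phi))\|\leq\eta$. The same bound holds for $N(\phi,\Sigma(\phi)/n)$ and $N(\phi,\tilde\Sigma(\phi)/n)$ at every $n$.

On each cube let $\psi(x)=\tilde\Sigma^{-1/2}x+t$, with translations $t$ chosen so that the cubes have disjoint images. For $\phi$ in the interior of a cube, $N(\phi,\tilde\Sigma(\phi)/n)$ concentrates on that cube and $N(\psi(\phi),I_d/n)$ concentrates on its image. Using $\psi$ and its inverse as garblings, the deficiencies between these two experiments tend to zero.

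By Lemmas~\ref{lem:safe} and~\ref{lem:garble}, replacing $\ell_n$ by $N(\psi(\phi),I_d/n)$ changes the upper and lower limits of the price by at most $2\eta$. Relabeling $\phi$ as $\psi(\phi)$ leaves $\Pi_0$ unchanged, and the new reduced-form prior has a density. So we may assume $\ell_n=N(\phi,I_d/n)$.

From now on, let $s=B^{-1/2}$ and write the data of $\ell_{Bm}$ as $Y=\phi+s\xi/\sqrt m$, where $\xi\sim N(0,I_d)$ is independent of $\phi$.

\paragraph{Step 2: Upper bound.} By sufficiency, $\ell_{Bm}$ is equivalent to $\ell_m^{\otimes B}$. Proposition~\ref{prop:average} therefore covers $B\leq d$.

Suppose $B>d$, so that $B\geq2$. Given a rule $\delta'$ for $\ell_m$, let $\delta(y)=\E_\zeta[\delta'(y+\sqrt{1-s^2}\,\zeta/\sqrt m)]$ with $\zeta\sim N(0,I_d)$. Put $u_\theta(x)=L(\theta,\delta'(\varphi(\theta)+x/\sqrt m))\in[0,1]$. The loss of $\delta$ at $(\theta,\xi)$ is
\[
F_\xi(\theta)=\E_\zeta\big[u_\theta(s\xi+\sqrt{1-s^2}\,\zeta)\big],
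\]
and its mean over $\xi$ is $R(\theta,\delta')$. Differentiating the Gaussian density gives
\[
\nabla_\xi F_\xi(\theta)=\frac1{\sqrt{B-1}}\,\E_\zeta\big[\zeta\,u_\theta(s\xi+\sqrt{1-s^2}\,\zeta)\big].
\]
The last expectation has norm at most $\E[\max(\zeta_1,0)]=1/\sqrt{2\pi}$. By Lemmas~\ref{lem:support} and~\ref{lem:MP},
\[
r^*(\delta)=\E[h(F_\xi)]\leq r(\delta')+\frac\pi2\,\frac{\Lambda_d}{\sqrt{2\pi(B-1)}}\leq r(\delta')+\sqrt{\frac\pi2}\;\frac{\Lambda_d}{\sqrt B}.
\]
Lemma~\ref{lem:safe} gives the upper bound.

\paragraph{Step 3: A bounded version of the width.} Let $k=d\wedge B$, and identify $\R^k$ with the first $k$ coordinates of $\R^d$. Let $g$ take finitely many values $g_1,\dots,g_J$ in the unit ball of $\R^k$, and define
\[
W(g)=\E\big[h\big(\sin(s\ip\xi g)\big)\big].
\]
The function $F_\xi=s\ip\xi g-\sin(s\ip\xi g)$ of $\xi\in\R^k$ has mean zero, and its gradient has norm at most $s^3|\xi|^2/2$. It is a linear combination of the indicators of $\{g=g_j\}$, so Lemma~\ref{lem:MP} applies. Since $s^2k\leq1$, it gives $\E[h(F_\xi)]\leq\frac\pi4s\Lambda_k$. By subadditivity, $W(g)\geq s\,\E[h(\ip\xi g)]-\frac\pi4s\Lambda_k$. Every map into the unit ball is a uniform limit of finite-valued ones, so
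\begin{equation}\label{eq:W}
\sup_gW(g)\geq\Big(1-\frac\pi4\Big)\frac{\Lambda_k}{\sqrt B}.
\end{equation}

\paragraph{Step 4: Limits of garblings.} Fix such a $g$ and let $p=\liminf_m\Price(\ell_{Bm},\ell_m)$. By Theorem~\ref{thm:exact}, there are garblings $q_m$ with $D(q_m)\to p$ along a subsequence. Let $Z\sim q_m(\cdot\mid Y)$ and define
\[
\chi_j^m(y)=\int e^{i\sqrt m\ip{g_j}{z-y}}\,q_m(dz\mid y).
\]
These functions are bounded by $1$. Along a further subsequence, each $\chi_j^m$ converges to some $\chi_j$ in the weak$^*$ topology of $L^\infty(\R^d)$. For every bounded complex function $b(\phi,\xi)$,
\begin{equation}\label{eq:limit}
\E\big[b\,e^{i\sqrt m\ip{g_j}{Z-\phi}}\big]
=\E\big[b\,e^{is\ip{g_j}\xi}\chi_j^m(\phi+s\xi/\sqrt m)\big]
\longrightarrow\E\big[b\,e^{is\ip{g_j}\xi}\chi_j(\phi)\big].
\end{equation}
To see this, fix $\xi$ and let $a\in L^1(\R^d)$ be $b(\cdot,\xi)$ times the density of $\rho$. Translation is continuous in $L^1$, so $\int a(y-s\xi/\sqrt m)\chi^m_j(y)\,dy\to\int a(y)\chi_j(y)\,dy$. Dominated convergence over $\xi$ gives \eqref{eq:limit}.

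\paragraph{Step 5: The first test.} For an index $j(\phi)$ and a complex $u(\phi)$ of modulus one, consider
\[
f(\theta,z)=\tfrac12+\tfrac12\operatorname{Re}\big(u(\phi)\,e^{i\sqrt m\ip{g_{j(\phi)}}{z-\phi}}\big).
\]
Under every $\gamma\in\Gamma(\ell_m)$, the exponential has conditional mean $e^{-|g_{j(\phi)}|^2/2}$ given $\phi$. The mean of $f$ for the simulated sample has a limit given by \eqref{eq:limit}. Choosing $j(\phi)$ and $u(\phi)$ to maximize the limiting difference yields
\[
\E\Big[\max_j\big|\chi_j(\phi)\,e^{-s^2|g_j|^2/2}-e^{-|g_j|^2/2}\big|\Big]\leq2p.
\]
Let $\beta_j=e^{-(1-s^2)|g_j|^2/2}\geq e^{-1/2}$. Multiplying the $j$th term by $e^{|g_j|^2/2}\leq\sqrt e$ gives
\begin{equation}\label{eq:first}
\E\Big[\max_j\big|\chi_j(\phi)/\beta_j-1\big|\Big]\leq2\sqrt e\,p.
\end{equation}

\paragraph{Step 6: The second test.} When $g(\theta)=g_j$, let
\[
f(\theta,z)=\frac12+\frac{\sin\big(\sqrt m\ip{g_j}{z-\varphi(\theta)}\big)}{2\sqrt e\,\beta_j}\in[0,1].
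\]
By symmetry of the normal distribution, $f$ has mean $\frac12$ under every $\gamma\in\Gamma(\ell_m)$.

Apply Lemma~\ref{lem:support} to the indicators of $\{g=g_j\}$. It gives an index $\iota(\phi,\xi)$, not depending on $m$, such that the probabilities $b_j(\phi,\xi)=\pi^{\iota(\phi,\xi)}(g=g_j\mid\phi)$ satisfy
\[
\E\Big[\sum_jb_j\sin(s\ip{g_j}\xi)\Big]\geq W(g)-\eta .
\]
Because $\xi$ is a function of $(\phi,Y)$, drawing $\theta$ from $\pi^{\iota(\phi,\xi)}(\cdot\mid\phi)$ defines some $\gamma_m^*\in\Gamma^*(\ell_{Bm})$. By \eqref{eq:limit} and \eqref{eq:first},
\begin{align*}
p\geq\lim_m\E_{\gamma_m^*q_m}[f]-\frac12
&=\frac1{2\sqrt e}\,\E\Big[\sum_jb_j\operatorname{Im}\big(e^{is\ip{g_j}\xi}\chi_j(\phi)/\beta_j\big)\Big]\\
&\geq\frac{W(g)-\eta-2\sqrt e\,p}{2\sqrt e}.
\end{align*}
Letting $\eta\to0$ gives $p\geq W(g)/(4\sqrt e)$ for every finite-valued $g$. The lower bound follows from \eqref{eq:W} and $(1-\pi/4)/(4\sqrt e)>1/31$. \hfill$\blacksquare$

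\subsection{Proof of Theorem~\ref{thm:stopping}}\label{pf:stopping}

\paragraph{Part 1.} Let $\mathcal F_t$ be generated by the first $t$ observations and the randomization. For a conditional procedure, put $M_t=\E[\bL(\delta_t,\phi)\mid\mathcal F_t]$. Optimality of $\delta_{t+1}$ gives $M_{t+1}\leq\E[\bL(\delta_t,\phi)\mid\mathcal F_{t+1}]$, so $(M_t)$ is a supermartingale. For $\tau\in\mathcal T_n$, convexity and optional stopping give
\[
r(\delta_\tau)\leq\E[\bL(\delta_\tau,\phi)]=\E[M_\tau]\leq\E[M_n]=v^*(\ell^{\otimes n}).
\]

\paragraph{Part 2.} Let $\varepsilon=e_n(\delta)/\kappa$. Fix an action $a$. Let $U_t$ and $V(\phi)$ be the probabilities that $\delta_t$ and $\sigma^*(\phi)$ assign to $a$, and let $X_t=U_t-V$. By \eqref{eq:r} and sharpness,
\begin{equation}\label{eq:bias}
\int w(\phi)\,\big|\E_\phi[X_\tau]\big|\,\rho(d\phi)\leq\varepsilon\qquad\text{for all }\tau\in\mathcal T_n .
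\end{equation}

Fix $\psi:Y^n\to[-1,1]$ and an integer $M\geq2$. Let $\tau_\pm$ stop at $n$ with probability $(1\pm\psi)/2$, and at $Mn$ otherwise. Then
\[
\E_\phi[\psi X_n]=\E_\phi[X_{\tau_+}]-\E_\phi[X_{\tau_-}]+\E_\phi[\psi X_{Mn}].
\]
Since $X_{Mn}$ is invariant to permutations, the last term is unchanged if $\psi$ is replaced by its average over $M$ disjoint blocks of $n$ observations. Given $\phi$, this average has variance at most $1/M$. Hence $|\E_\phi[\psi X_{Mn}]|\leq|\E_\phi[X_{Mn}]|+M^{-1/2}$. Applying \eqref{eq:bias} to $\tau_+$, $\tau_-$ and the constant time $Mn$, and letting $M\to\infty$, we obtain
\begin{equation}\label{eq:cut}
\int w(\phi)\,\big|\E_\phi[\psi X_n]\big|\,\rho(d\phi)\leq3\varepsilon .
\end{equation}

The stopping rule does not know $V$, so $\psi$ cannot be the sign of $X_n$. However,
\[
\sin(uX_n)=\sin(uU_n)\cos(uV)-\cos(uU_n)\sin(uV),
\]
and both $\sin(uU_n)$ and $\cos(uU_n)$ are valid choices of $\psi$. So \eqref{eq:cut} gives $\E[wX_n\sin(uX_n)]\leq6\varepsilon$ for every $u$. Integrating over $u\in[0,t]$,
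\[
\E\big[w\,(1-\cos tX_n)\big]\leq\min(6\varepsilon t,2).
\]
For $|x|\leq1$, we have $\int_0^\infty(1-\cos tx)t^{-2}\,dt=\frac\pi2|x|$, and the range $t\leq1$ contributes at most $|x|/2$. Thus $|x|\leq\int_1^\infty(1-\cos tx)t^{-2}\,dt$. For every $t_0\geq1$, it follows that
\[
\E\big[w\,|X_n|\big]\leq6\varepsilon\log t_0+2/t_0 .
\]
Total variation distance is half the sum of the absolute differences over the $K$ actions. By the upper bound in the definition of sharpness,
\[
c_n\leq r^*(\delta_n)-v_\infty\leq\E\big[w\,\|\delta_n-\sigma^*\|\big]\leq3K\varepsilon\log t_0+K/t_0 .
\]
Taking $t_0=2K/c_n$ gives $c_n\leq6K\varepsilon\log(2K/c_n)$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:width}}\label{pf:width}

In every case, $\Lambda_k\leq\E|\xi|\leq\sqrt k$.

1. For finite $J$, the expected maximum of $J$ centered normal variables with variance at most one is at most $\sqrt{2\log J}$. Applying this at each $\phi$ gives the upper bound. For the lower bound, let $j=k\wedge\lfloor\log_2J\rfloor$ and let $g$ map $S$ onto $\{\pm j^{-1/2}\}^j$. Then $h(\ip\xi g)=j^{-1/2}\sum_{i\leq j}|\xi_i|$, whose mean is $\sqrt{2j/\pi}$.

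2. The benchmark contributes $(1-\epsilon)\ip\xi{\E_{\bar\pi}[g]}$, which has mean zero.

3. Let $\bar\pi$ also denote the unconditional benchmark prior. Every $\pi\in\Pi_0$ has $D_{KL}(\pi\,\|\,\bar\pi)\leq\lambda$ by the chain rule. The Donsker--Varadhan inequality gives $t\,h(\ip\xi g)\leq\lambda+\log\E_{\bar\pi}[e^{t\ip\xi g}]$ for $t>0$. By Jensen's inequality, the right side has mean at most $\lambda+t^2/2$. Optimizing over $t$ gives $\Lambda_k\leq\sqrt{2\lambda}$.

Since the conditional benchmarks are atomless, there are signs $x_1(\theta),\dots,x_k(\theta)$ that are independent and uniform under each of them. Let $g=x/\sqrt k$ and $t=1\wedge\sqrt{\lambda/k}$. Given $\xi$, tilt each conditional benchmark by the density $\prod_i(1+t\sgn(\xi_i)x_i)$. Its divergence is at most $kt^2\leq\lambda$, and it gives $\ip\xi g$ the mean $tk^{-1/2}\sum_i|\xi_i|$. Hence $\Lambda_k\geq t\sqrt{2k/\pi}$. \hfill$\blacksquare$

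\subsection{Proof of Proposition~\ref{prop:full}}\label{pf:full}

For a rule $\delta'$ for $\ell'$ and a garbling $q$, let $\delta(y)=\int\delta'(z)\,q(dz\mid y)$. The Lipschitz property of $\bL$ gives $r^*(\delta)\leq r(\delta')+\E\|q(\cdot\mid Y)-\ell'(\cdot\mid\phi)\|$. This proves the upper bound.

For the lower bound, take $\ell''$ from Lemma~\ref{lem:garble}, with finite sample space $\A$. Write $p_\phi=\ell''(\cdot\mid\phi)$ and $T''=T(\ell,\ell'')$. By the triangle inequality, $T''\geq T(\ell,\ell')-\eta$. Let $s\mapsto E_s$ map $S$ onto the subsets of $\A$, and define
\[
L((\phi,s),a)=\tfrac12\big(1+\mathbf 1\{a\in E_s\}-p_\phi(E_s)\big).
\]
The rule for $\ell'$ that reports the finite-valued statistic has risk $\frac12$ at every $\theta$. Also $\bL(\sigma,\phi)=\frac12(1+\|\sigma-p_\phi\|)$, so $v^*(\ell)=\frac12(1+T'')$. Lemma~\ref{lem:safe} gives the lower bound.

For the last claim, let $\ell'=\ell$. Every posterior is equivalent to $\rho$. If $\phi$ and $\phi'$ are independent draws from the posterior, then
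\[
T(\ell,\ell)\geq\tfrac12\E\big\|\ell(\cdot\mid\phi)-\ell(\cdot\mid\phi')\big\|>0.
\]
So we can arrange $T''>0$, and then $p_\phi$ is not almost surely constant. Choose $0<\eta'<T''/2$. For each $\sigma$ in a finite $\eta'$-net of $\Delta(\A)$, add a safe action with loss
\[
\tfrac12+\tfrac12\max\big(\|\sigma-p_\phi\|-2\eta',\,0\big).
\]
Replacing $\alpha\in\Delta(\A)$ by the nearest safe action weakly lowers the worst-case loss at every $\phi$, and lowers it strictly unless $p_\phi=\alpha$. Conditional rules therefore use only safe actions $\mu$-almost surely. By positivity of the densities, the same is true under every $\phi$. Their risk is then at least $\frac12$ at every $\theta$, and its prior mean is at least $\frac12+\frac12(T''-2\eta')>\frac12$. They are dominated by the rule that reports the statistic. \hfill$\blacksquare$

\end{document}
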